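# Nearly Tight Approximation Ratios for Detecting Unfair Outlier Sets, Assuming Randomized Almost-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidson and Ravi test an outlier detector for unfairness by seeking a disjunction of protected status variables that covers every outlier and at most α normal points. They proved this problem NP-complete. We nearly determine how well the least such α can be approximated, in terms of the number $|\mathbb D|$ of data points and the number $|\mathbb O|$ of outliers. Our lower bounds assume randomized Almost-ETH: for no δ > 0 does 3SAT have a randomized $2^{O(n^{1-\delta})}$-time algorithm. Under this hypothesis, for every ε > 0, no polynomial-time algorithm achieves ratio $|\mathbb D|/\log^{2+\varepsilon}|\mathbb D|$ or ratio $|\mathbb O|/\log^{\varepsilon}|\mathbb O|$. Both exponents of the logarithm are optimal up to ε. In particular, we give an unconditional polynomial-time algorithm with ratio $O(|\mathbb D|\log\log|\mathbb D|/\log^2|\mathbb D|)$.

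## 1 Introduction & Motivation

An outlier detector splits a data set $\mathbb D$ into outliers $\mathbb O$ and normal points $\mathbb N$. When the points are people, an auditor should check whether protected status variables (PSVs) explain the split. Davidson and Ravi [6] formalize this as the α-VOD problem: does some set of PSVs cover all outliers and at most α normal points? Their main theorem [6, Theorem 3] states that α-VOD is NP-complete. This leaves open whether an auditor can efficiently find a somewhat worse explanation.

Minimizing α is the Red-Blue Set Cover problem [4]. For input size $M$, it is NP-hard to approximate within $2^{\log^{1-o(1)}M}$ [10], and the PCP of [8] raises this to $M^{1/(\log\log M)^{O(1)}}$. For $m$ PSVs, Chlamtáč, Makarychev and Vakilian [5] achieve ratio $\tilde O(m^{1/3})$. They also rule out roughly $m^{1/4-\varepsilon}$ under the average-case Hypergraph Dense-vs-Random Conjecture. Approximation parameterized by α is studied in [14].

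The closest worst-case lower bound is due to Dinur and Manurangsi [9]. Under the Exponential Time Hypothesis (ETH), they rule out ratio $k/2^{(\log k)^{1/2+\varepsilon}}$ for binary constraint satisfaction with $k$ variables. The standard translation to our problem gives $|\mathbb O|^{1/4-o(1)}$. To our knowledge, no earlier lower bound comes within a polylogarithmic factor of $|\mathbb D|$ or $|\mathbb O|$.

**A Motivating Example.** Consider two detectors. The first flags a group that one PSV disjunction describes almost perfectly: it covers every outlier and only polylogarithmically many other people. For the second, no disjunction is more than 1.01 times as frequent among outliers as among normal points. Under randomized Almost-ETH, we show that no polynomial-time audit can always tell these situations apart. Table 1 lists the consequences for approximation.

| Setting | Achievable unconditionally | Impossible under randomized Almost-ETH |
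|---|---|---|
| Polynomial time, $D$ data points | ratio $O(D\log\log D/\log^2D)$ | ratio $D/\log^{2+\varepsilon}D$ |
| Polynomial time, $k$ outliers | ratio $\lceil k/c\rceil$, any constant $c$ | ratio $k/\log^{\varepsilon}k$ |
| Ratio $D^a$, fixed $0<a<1$ | time $2^{O(D^{1-a})}M^{O(1)}$ | time $2^{D^{1-a-\varepsilon}}M^{O(1)}$ |

**Table 1.** Bounds for minimizing α. Here ε is any small positive constant.

**Core Idea and Its Sources.** Each outlier inspects a small part of a formula, and its PSVs are solutions of that part. Different outliers share normal points when their solutions share pieces. We must prevent a small stock of pieces from being recombined into solutions for many outliers. To do so, we pad the pieces with free bits and forbid a random half of all pairs. A true solution survives, because its padding can be chosen greedily. However, the local solutions within any small stock now lie almost entirely in a sparse graph. A recursion reduces the analysis to stocks with constantly many pieces per position on average.

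Several ingredients are known. The row and column game follows birthday repetition [1], and the consistency graph follows [11]. Constant-size lists are handled by the sampling method of [2, 12], and the last step is a random disperser, as in [19]. The random thinning is inspired by subspace-evasive sets [13] and reductions from planted clique [17]. The recursion is in the spirit of graph containers [16].

**Organization.** Sections 2 and 3 define the problems. Section 4 gives the algorithms, and Section 5 proves the lower bounds. Section 6 discusses limitations.

## 2 Notation and Definitions

### 2.1 Descriptors and Their Cost

Let $\mathbb P$ be a set of $m$ binary PSVs. A PSV **covers** the points at which it equals 1. A **descriptor** is a subset of $\mathbb P$, and it covers every point covered by one of its members. We write $N=|\mathbb N|$ and $M=m|\mathbb D|$. The set of normal points covered by a PSV $p$ is $\mathbb N(p)$. Logarithms have base 2.

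**Definition 2.1 (Cost).** The cost of a descriptor is the number of normal points it covers. OPT is the least cost of a descriptor that covers $\mathbb O$; we assume one exists. An algorithm has **ratio** ρ if it returns a descriptor that covers $\mathbb O$ at cost at most $\rho\cdot\mathrm{OPT}$.

### 2.2 The Hypothesis and a Cited Theorem

**Definition 2.2 (Randomized Almost-ETH).** For no constant δ > 0 can a bounded-error randomized algorithm decide 3SAT with $n$ clauses in time $2^{O(n^{1-\delta})}$.

Almost-ETH was introduced by Manurangsi; see [20] for the randomized version and the formulation by clauses. Unlike ETH, it is compatible with running times such as $2^{n/\log^{100}n}$. See also [18] on replacing ETH. We do not assume ETH anywhere.

We use the quasilinear PCP theorem [3, 7] in the form stated in [9, Theorem 6].

**Fact 2.3.** There are constants $\varepsilon_0>0$ and Δ, and a polynomial-time map from 3CNF formulas φ with $n$ clauses to 3CNF formulas ψ with $n'\le n\log^{O(1)}n$ clauses, such that:

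- each variable of ψ occurs in at most Δ clauses;
- if φ is satisfiable, so is ψ;
- otherwise every assignment violates at least $\varepsilon_0n'$ clauses of ψ.

By taking disjoint copies of ψ, we may assume $n'\ge n$.

## 3 A Gap Formulation and Probabilistic Interpretation

Fix a constant $0<\xi<1$.

**ξ-Gap-VOD**

*Given:* Sets $\mathbb O,\mathbb N,\mathbb P$ and an integer $\alpha<(1-\xi)N$, with one of two properties promised.

- **Unfair:** some descriptor covers $\mathbb O$ at cost at most α.
- **Fair:** every descriptor that covers a fraction $f$ of $\mathbb O$ covers at least a fraction $(1-\xi)f$ of $\mathbb N$.

*Question:* Which property holds?

Draw a point uniformly from $\mathbb D$. In the unfair case, some descriptor $X$ has $P(\text{Outlier}\mid X)\ge|\mathbb O|/(|\mathbb O|+\alpha)$. In the fair case, every descriptor that covers a point has $P(\text{Outlier}\mid X)\le P(\text{Outlier})/(1-\xi)$.

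This promise problem is a special case of α-VOD. It is also a special case of the (α, β)-VOD problem of [6], which allows β uncovered outliers, whenever $\alpha<(1-\xi)(1-\beta/|\mathbb O|)N$.

## 4 Approximation Algorithms

We begin with two applications of the standard partitioning method (see, e.g., [15]).

**Proposition 1.** *For positive integers $c$ and ρ:*

*(a) ratio $\lceil|\mathbb O|/c\rceil$ is achievable in time $M^{c+O(1)}$;*

*(b) ratio ρ is achievable in time $2^{\lceil N/\rho\rceil}M^{O(1)}$.*

**Proof:** (a) Split $\mathbb O$ into $\lceil|\mathbb O|/c\rceil$ groups of size at most $c$. Cover each group optimally by trying all sets of at most $c$ PSVs. Each group costs at most OPT.

(b) Split $\mathbb N$ into $\lceil N/\rho\rceil$ groups of size at most ρ. For each union $Z$ of groups, test whether $\{p:\mathbb N(p)\subseteq Z\}$ covers $\mathbb O$, and return the cheapest cover found. An optimal descriptor meets at most OPT groups, and their union passes the test. ∎

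Part (b) saves a factor $\log M$ in polynomial time. We can save almost $\log^2N$ even when $M$ is small.

**Theorem 2.** *Ratio $O(N\log\log N/\log^2N)$ is achievable in deterministic polynomial time.*

**Proof:** Let $\nu=\log N$, which we may assume is large. If $\mathrm{OPT}\ge\nu^2$, any cover suffices. If $\mathrm{OPT}=0$ or $\log M\ge\nu^2/(100\log\nu)$, use Proposition 1(b) with $\rho=\lceil N/\log M\rceil$.

For the remaining case, guess $\alpha=\mathrm{OPT}$ with $1\le\alpha<\nu^2$. The algorithm tries all guesses and keeps the cheapest cover from any case. Delete every PSV with $|\mathbb N(p)|>\alpha$. Let $Y$ be the set of normal points covered by an optimal descriptor, and let $p_o$ be a member of that descriptor covering outlier $o$.

For $T\subseteq\mathbb N$, let $\mathcal P(o,T)$ consist of the PSVs that cover $o$ and all of $T$. Let $L(o,T)$ consist of the normal points covered by at least a fraction $N^{-1/2}$ of these PSVs; it is empty if $\mathcal P(o,T)$ is empty. Then $|L(o,T)|\le\alpha\sqrt N$.

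Starting from $T=\emptyset$, repeatedly add to $T$ a point of $\mathbb N(p_o)\setminus L(o,T)$. Each step shrinks $\mathcal P(o,T)$ by a factor of at least $\sqrt N$ and retains $p_o$. So we reach a set $T_o$ with
$$T_o\subseteq\mathbb N(p_o)\subseteq L(o,T_o),\qquad |T_o|\le t:=\frac{2\log m}{\nu}\le\frac{\nu}{50\log\nu}.$$
A set of at most α points has at most $(\alpha+1)^t\le A:=N^{1/10}$ subsets of size at most $t$.

The algorithm works in rounds. Let $O'$ be the set of uncovered outliers. Enumerate the at most $mA$ sets $T$ of size at most $t$ that lie inside some $\mathbb N(p)$. Let $Z_T$ consist of the points lying in $L(o,T)$ for at least $|O'|/(2\alpha A)$ outliers $o\in O'$. Then $|Z_T|\le2\alpha^2A\sqrt N$. Among the descriptors $\{p:\mathbb N(p)\subseteq Z_T\}$, add the one that covers the most of $O'$. Abandon the guess if a round makes no progress.

Every $T_o$ lies in $Y$, so some $T$ equals $T_o$ for at least $|O'|/A$ outliers in $O'$. Each point of $Y\setminus Z_T$ lies in $\mathbb N(p_o)$ for fewer than $|O'|/(2\alpha A)$ of them. Hence the round covers at least $|O'|/(2A)$ new outliers.

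There are therefore $O(A\log M)=O(A\nu^2)$ rounds. The total cost is $O(N^{0.7}\nu^6)=O(N/\nu^2)$. ∎

## 5 Complexity of Approximate Unfairness Detection

### 5.1 Overview

All our lower bounds follow from one unconditional reduction.

**Theorem 3.** *There is a constant $C\ge20$ such that the following holds for all fixed rational $0<\xi<1$ and $0<\delta<1/C$, and all sufficiently large $n$. Given a 3CNF formula φ with $n$ clauses and a positive integer $k\le2^{n^{1/2-5\delta}}$, a randomized algorithm runs in time $2^{n^{1-\delta/2}}$ and outputs $\mathbb O,\mathbb N,\mathbb P,\alpha$. With probability at least 4/5:*

1. *$|\mathbb O|=k$, $\;kn^{1-C\delta}\le N\le kn$, and $\alpha\le n^{1+\delta}$;*
2. *the output has the Unfair property if φ is satisfiable, and the Fair property otherwise.*

Section 5.2 gives the construction. Sections 5.3 and 5.4 analyze the two cases, and Section 5.5 derives the lower bounds.

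### 5.2 The Reduction

Apply Fact 2.3 to obtain ψ. Define the absolute constants
$$\eta=\frac{\varepsilon_0^2}{600},\quad \gamma=\frac{\eta}{10},\quad \kappa=\frac{\gamma^2}{6},\quad \ell=\Big\lceil\frac{396}{\gamma}\Big\rceil,\quad r=\Big\lceil\frac{4\ell^2}{\gamma^2}\Big\rceil,\quad c=2r+5,\quad C=c+2,$$
and the parameters
$$j=\lceil n^\delta\rceil,\quad s=\lceil\sqrt{n'}/j\rceil,\quad h=sj,\quad b=22h,\quad q=s/j,\quad w=\lfloor s/j^3\rfloor.$$
For large $n$, we have $\sqrt{n'}\le h\le2\sqrt{n'}$ and $k\le2^w$. Each of $j,q,w$ exceeds any fixed power of $\log n$. The construction has five steps.

1. **Lines and labels.** Take an $h\times h$ grid, and call its rows and columns *lines*. Assign each clause of ψ to a random row and each variable to a random column, independently and uniformly. Abort if a line receives more than $6h$ items. By the Chernoff bound, this has probability $o(1)$.

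   A *label* of a row chooses a satisfying assignment separately for each of its clauses. A label of a column assigns values to its variables. A row label and a column label *conflict* if they give some variable different values.

2. **The graph Γ.** A vertex is a triple consisting of a line, a label of that line, and a padding string in $\{0,1\}^{3h}$. There are at most $2h\cdot8^{6h}\cdot2^{3h}\le2^b$ vertices. Toss an independent fair coin for each pair of vertices on different lines. Join the pair if the coin shows heads and the labels do not conflict. Parallel lines never conflict.

3. **Views.** Choose words $z_1,\dots,z_k\in[j]^s$, any two of which agree in at most $(1+\kappa)s/j$ positions. Greedy search finds them, since each word excludes at most a fraction $\exp(-\kappa^2s/(3j))<2^{-w}$ of all words.

   Index the rows by $[s]\times[j]$, and likewise the columns. *View $i$* consists of the $s$ rows and $s$ columns with indices $(g,z_i(g))$, for $g\in[s]$. They cross in a set $R_i$ of $s^2$ cells. An *$i$-clique* is a clique of Γ consisting of one vertex on each line of view $i$.

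4. **Points.** Create one outlier for each view, and $N=k\lfloor sb/j^c\rfloor$ normal points. Attach to each vertex of Γ a list of $d=\lceil(1+3/\xi)b\rceil$ independent uniform normal points. Set $\alpha=2hd$.

5. **PSVs.** For each $i$ and each $i$-clique $K$, create a PSV that covers outlier $i$ and the normal points attached to the vertices of $K$. Add one PSV that covers all points.

The running time is $2^{O(sb)}=2^{O(h^2/j)}\le2^{n^{1-\delta/2}}$. The bounds on $N$ and α follow from $n\le h^2\le n\log^{O(1)}n$.

### 5.3 Satisfiable Formulas

A satisfying assignment of ψ gives every line a label, with no conflicts. Choose paddings for these labels one line at a time. Each of the $2^{3h}$ candidates is adjacent to all earlier choices with probability at least $2^{-2h}$. These events use disjoint, previously unexamined coins. So a step fails with probability at most $\exp(-2^h)$.

With probability $1-o(1)$, we obtain a clique with one vertex on each of the $2h$ lines. Its restrictions to the views are PSVs. Together they cover $\mathbb O$ at cost at most $2hd=\alpha$.

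### 5.4 Unsatisfiable Formulas

Throughout this subsection, φ is unsatisfiable. Our aim is to show that cliques for many views must use many vertices.

**Lemma 5.1.** *With probability at least 9/10, every labeling of all lines has conflicts in at least $\eta h^2$ cells.*

**Proof:** An *occurrence* is a pair consisting of a clause and one of its variables. It lies in the cell determined by the clause's row and the variable's column. There are at most $3n'$ occurrences. Two distinct occurrences share a cell with probability $1/h$ if they share a clause or variable, and $1/h^2$ otherwise. So the expected sum of squared cell loads is at most
$$3n'\big(1+(\Delta+3)/h+3n'/h^2\big)\le15n'.$$
With probability at least 9/10, the sum is at most $150n'$.

In any labeling, the column labels violate at least $\varepsilon_0n'$ clauses. Each such clause has an occurrence on which its row and column disagree. By Cauchy–Schwarz, these occurrences occupy at least $(\varepsilon_0n')^2/(150n')\ge\eta h^2$ cells. ∎

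Assume this event from now on. The next lemma is a form of the Johnson bound.

**Lemma 5.2.** *For any set $W$ of cells, at most $4j^2/\gamma^2$ views satisfy*
$$\left|\frac{|W\cap R_i|}{s^2}-\frac{|W|}{h^2}\right|>\gamma.$$

**Proof:** Use the inner product given by averaging over cells, and put $f_i=j^2\mathbf 1_{R_i}-1$. The difference in the statement is $\langle f_i,\mathbf 1_W\rangle$. We have $\|f_i\|^2\le j^2$. For $i\ne i'$, Step 3 gives
$$\langle f_i,f_{i'}\rangle\le(1+\kappa)^2-1\le\gamma^2/2.$$
Suppose $t$ views deviate by more than γ in the same direction. Summing their functions and applying Cauchy–Schwarz gives $\gamma^2t^2\le tj^2+\gamma^2t^2/2$. Thus $t\le2j^2/\gamma^2$ for each direction. ∎

Say that a vertex set $U$ **serves view $i$ with slack σ** if some $i$-clique has at most σ vertices outside $U$. Let $F(L,\sigma)$ be the largest number of views served with slack σ by one set of at most $L$ vertices. This function is nondecreasing in both real arguments. Put $B=9b=198h$ and $\mu=j^{2r+3}$.

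**Lemma 5.3.** $F(2B,\gamma s)\le\mu$.

**Proof:** Let $|U|\le2B$. Call a line *crowded* if it holds more than ℓ vertices of $U$. At most $\gamma h$ lines are crowded. Give each line the list of labels occurring in its vertices of $U$. If the line is crowded or this list is empty, use one arbitrary label instead. Every list now has between 1 and ℓ labels.

Consider the views served by $U$ with slack $\gamma s$. Discard those for which more than a fraction $2\gamma$ of $R_i$ lies on crowded lines. By Lemma 5.2, at most $4j^2/\gamma^2$ views are discarded.

Each remaining view has a *local labeling* from the lists with conflicts in at most a fraction $3\gamma$ of $R_i$. To obtain it, keep the clique's label whenever its vertex is in $U$ and its line is not crowded. Use any list label elsewhere.

Draw $g_1,\dots,g_r,g'_1,\dots,g'_r\in[s]$ independently and uniformly, using the same draw for all views. For each remaining view $i$, define a labeling of the whole grid in two stages. Break ties by a fixed order.

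1. Give every row the list label with the fewest conflicts against the local labels of the columns $(g_a,z_i(g_a))$, for $a\in[r]$.
2. Give every column the list label with the fewest conflicts against the new labels of the rows $(g'_a,z_i(g'_a))$, for $a\in[r]$.

For a fixed candidate label, its sampled conflict rate estimates its rate against the whole opposite side of the view. The expected absolute error is at most $1/(2\sqrt r)$. The expected largest error in a list is therefore at most $\ell/(2\sqrt r)$. Since the local label is one of the candidates, each stage raises the expected conflict fraction in $R_i$ by at most $\ell/\sqrt r\le\gamma/2$.

The final fraction has expectation at most $4\gamma$, so it is at most $8\gamma$ with probability at least 1/2. Fix a draw for which at least half of the remaining views meet this bound.

For this draw, the labeling of the grid is determined by $r$ column positions, their labels, and $r$ row positions. Hence at most $(j^2\ell)^r$ labelings arise. Each has conflicts in at least a fraction $10\gamma$ of the grid. By Lemma 5.2, each meets the bound $8\gamma$ for at most $4j^2/\gamma^2$ views. The number of served views is thus at most
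$$\frac{4j^2}{\gamma^2}\big(1+2(j^2\ell)^r\big)\le j^{2r+3}.\qquad∎$$

The coins of Step 2 let us pass from small sets to exponentially larger ones.

**Lemma 5.4.** *With probability $1-o(1)$, every nonempty vertex set $U$ with $|U|\le2^{2w}$ carries a graph $H$ such that:*

*(a) $H$ has at most $4b|U|$ edges;*

*(b) every clique of Γ inside $U$ with at most $2s$ vertices has fewer than $q^2/2$ edges outside $H$.*

**Proof:** Start with $H$ empty. While some clique violates (b), add all its edges to $H$. Suppose the result violates (a), with $|U|=u$ and with $t$ cliques added. Then the union of these cliques has at least
$$\max(4bu,\;tq^2/2)\ge2bu+tq^2/4$$
edges, all of whose coins show heads.

There are at most $2^{bu}$ choices of $U$. For each clique there are at most $(u+1)^{2s}\le2^{6ws}\le2^{q^2/8}$ choices, because $ws\le q^2/j$. A union bound gives failure probability at most
$$\sum_{u,t\ge1}2^{bu+tq^2/8}\,2^{-2bu-tq^2/4}=o(1).\qquad∎$$

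Assume this event as well.

**Lemma 5.5.** *For $1\le L\le2^{2w}$, $\lambda\ge1$ and $\sigma\ge0$,*
$$F(L,\sigma)\le F(L/\lambda,\;\sigma+2q)+\frac Lq\,F(B\lambda,\;\sigma+2q).$$

**Proof:** Take a nonempty set $U$ with $|U|\le L$, and its graph $H$ from Lemma 5.4. Let $U'$ consist of the vertices of $H$-degree greater than $8b\lambda$. Then $|U'|\le L/\lambda$. For $u\in U\setminus U'$, the closed neighborhood $H[u]$ has at most $8b\lambda+1\le B\lambda$ vertices.

For each view $i$ served by $U$ with slack σ, fix a witnessing clique and let $K_i$ be its part inside $U$. If $|K_i\setminus U'|\le2q$, then $U'$ serves $i$ with slack $\sigma+2q$. The first term counts these views.

Suppose instead that $|K_i\setminus U'|>2q$. By Lemma 5.4(b), fewer than $q$ vertices of $K_i$ are incident with $q$ or more edges of $K_i$ outside $H$. So at least $q$ vertices $u\in K_i\setminus U'$ satisfy $|K_i\setminus H[u]|<q$. For each of them, $H[u]$ serves $i$ with slack $\sigma+q$.

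Each such view therefore gives at least $q$ pairs $(i,u)$. Each $u$ belongs to at most $F(B\lambda,\sigma+2q)$ pairs. This gives the second term. ∎

**Lemma 5.6.** *For $1\le L\le2^{2w}$, we have $F(L,0)\le Lj^c/s$.*

**Proof:** We apply Lemma 5.5 to a total depth of $O(\log^2h)$. The slack is always $O(q\log^2h)\le\gamma s$, so Lemma 5.3 remains applicable.

*Part 1: a coarse bound.* Let $z\ge1$ and $Bz\le2^{2w}$. Taking $\lambda=\sqrt z$ gives
$$F(Bz,\sigma)\le2Bz\cdot F(B\sqrt z,\;\sigma+2q).$$
After at most $\lceil\log(2w)\rceil\le\log h$ repetitions, the first argument is at most $2B$. The successive values of $z$ have product at most $z^2$. Hence, for $\sigma\le\gamma s/2$,
$$F(Bz,\sigma)\le Qz^2\mu,\qquad\text{where } Q=(2B)^{\log h}=2^{O(\log^2h)}.\tag{1}$$

*Part 2: the sharp bound.* Set $\pi_0=1$ and $\pi_{t+1}=\lambda_t\pi_t$, where
$$\lambda_t=\begin{cases}2&\text{if }\pi_t<Q^2,\\ \pi_t^{1/4}&\text{otherwise.}\end{cases}$$
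Let τ be the first index with $\pi_\tau>L$. Then $\tau=O(\log Q+\log w)=O(\log^2h)$.

Apply Lemma 5.5 repeatedly to its own first term, using $\lambda_0,\dots,\lambda_{\tau-1}$. The last such term is zero, because the empty set serves no view with slack below $2s$. Thus
$$F(L,0)\le\sum_{t<\tau}\frac{L}{q\pi_t}\,F\big(B\lambda_t,\;2q(t+1)\big).$$

If $\pi_t<Q^2$, Lemma 5.3 bounds the summand by $L\mu/q$. Otherwise $B\lambda_t\le BL^{1/4}\le2^{2w}$, and (1) bounds it by $(L\mu/q)\,Q/\sqrt{\pi_t}\le L\mu/q$. Since $\tau\le j$ and $q=s/j$, the sum is at most $L\mu j^2/s=Lj^c/s$. ∎

It remains to pass from vertices to normal points.

**Lemma 5.7.** *With probability $1-o(1)$, every set of $v\ge1$ vertices has at least $\min(bv,(1-\xi)N)$ distinct normal points attached to it.*

**Proof:** Put $z=\lfloor\min(bv,(1-\xi)N)\rfloor\ge1$. A failure places all $dv$ draws of some $v$ vertices inside a set of $z$ points. This has probability at most
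$$2^{bv}\Big(\frac{eN}{z}\Big)^{z}\Big(\frac zN\Big)^{dv}\le(2e)^{bv}(1-\xi)^{(d-b)v}\le(2e^{-2})^{bv}.$$
The sum over $v\ge1$ is $o(1)$. ∎

**Proof of Theorem 3:** Sections 5.2 and 5.3 establish the sizes and the satisfiable case. In the unsatisfiable case, with probability $9/10-o(1)\ge4/5$, Step 1 does not abort and the events of Lemmas 5.1, 5.4 and 5.7 all hold.

Consider a descriptor covering $t\ge1$ outliers. If it contains the PSV that covers all points, the required inequality is immediate. Otherwise choose one of its cliques for each covered outlier. Their union has $v\le2sk\le2^{2w}$ vertices and serves $t$ views with slack zero.

Lemma 5.6 gives $v\ge ts/j^c$, so $bv\ge tN/k$. By Lemma 5.7, the descriptor covers at least $(1-\xi)(t/k)N$ normal points. This is the Fair property. ∎

### 5.5 The Lower Bounds

**Theorem 4.** *Assume randomized Almost-ETH, and fix $\varepsilon>0$ and $0<\xi<1$. The following statements hold even for bounded-error randomized algorithms.*

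*(a) ξ-Gap-VOD has no polynomial-time algorithm, even when $|\mathbb O|\le N$ and $\alpha\le\log^{2+\varepsilon}|\mathbb D|$.*

*(b) No polynomial-time algorithm has ratio $|\mathbb D|/\log^{2+\varepsilon}|\mathbb D|$.*

*(c) No polynomial-time algorithm has ratio $|\mathbb O|/\log^{\varepsilon}|\mathbb O|$.*

*(d) For fixed $0<a<1-\varepsilon$, no algorithm with running time $2^{|\mathbb D|^{1-a-\varepsilon}}M^{O(1)}$ has ratio $|\mathbb D|^a$.*

**Proof:** The instances of Theorem 3 have $\log M=O(n^{1-\delta/2})$ and $|\mathbb O|\le N$. Distinguishing their two cases in time $2^{n^{1-\Omega(1)}}M^{O(1)}$ would contradict the hypothesis, after reducing the algorithm's error by repetition.

For (a)–(c), take $k=2^{\lfloor n^{1/2-5\delta}\rfloor}$, with δ small enough that
$$(2+\varepsilon)(1/2-5\delta)>1+\delta\quad\text{and}\quad\varepsilon(1/2-5\delta)>(C+1)\delta.$$
The first inequality gives $\alpha=o(\log^{2+\varepsilon}|\mathbb D|)$. This proves (a).

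For the other parts, take $\xi=1/2$. Then $\mathrm{OPT}\le\alpha$ in the unfair case and $\mathrm{OPT}\ge N/2$ in the fair case. So ratio ρ distinguishes the cases whenever $\rho\alpha<N/2$.

In (b), $\rho\alpha=o(|\mathbb D|)=o(N)$. In (c), $\rho\alpha\le Nn^{(C+1)\delta}/\log^\varepsilon k=o(N)$.

For (d), take $k=\lceil n^{a/(1-a)+\varepsilon/2}\rceil$ and choose δ with $(C+1)\delta<(1-a)\varepsilon/2$. Since $|\mathbb D|\le2kn$,
$$\frac{\rho\alpha}{N}\le\frac{2n^{a+(C+1)\delta}}{k^{1-a}}=o(1),\qquad|\mathbb D|^{1-a-\varepsilon}=O(n^{1-\varepsilon/2}).$$
The assumed algorithm would again contradict the hypothesis. ∎

## 6 Conclusions, Limitations & Future Work

Under randomized Almost-ETH, the threshold for approximating α-VOD in polynomial time is $|\mathbb D|/(\log|\mathbb D|)^{2\pm o(1)}$ in the number of data points. In the number of outliers, it is $|\mathbb O|/(\log|\mathbb O|)^{o(1)}$. The hardness persists when an almost perfect explanation need only be distinguished from the absence of any noticeably over-represented disjunction.

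Our hypothesis is stronger than P ≠ NP. Some strengthening is to be expected: Proposition 1 achieves the ratios of Theorem 4(b) and (c) in quasipolynomial time, so their NP-hardness would put NP in quasipolynomial time. The hard instances for those ratios have quasipolynomially many PSVs in $|\mathbb D|$. We therefore do not improve the known bounds in terms of $m$, and the results do not apply to audits with few PSVs.

It remains open to derandomize the reduction and to decide whether the factor $\log\log N$ in Theorem 2 is necessary.
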